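# Global Stabilization of Non-Local Traffic Flow on Inhomogeneous Ring-Roads by Localized Nudging

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper characterizes exponential stability for non-local conservation laws on a ring-road in which the speed is positive, decreases with downstream density averages, increases with upstream density averages ("nudging"), and may depend discontinuously on position. The kernels are non-increasing and $C^1$ on their supports, and each non-local term may act on only a part of the road. Every mean density admits exactly one equilibrium. Under a non-resonance condition, this equilibrium attracts exponentially, in every $L^p$ norm with $1\le p\le\infty$, all bounded initial densities that have the same mean and are bounded away from zero. When the condition fails, the equilibrium is not even locally exponentially stable. This makes the local stabilization theorem of Karafyllis, Theodosis and Papageorgiou global. It also shows that nudging with a non-constant kernel stabilizes the road with an arbitrarily small gain and horizon, applied on an arbitrarily short stretch. For constant kernels and a look-ahead horizon shorter than the ring, nudging on the whole of a homogeneous road never gives exponential stability, whereas the same nudging on any proper arc does.

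## 1. Introduction

In non-local traffic flow models the speed is determined by a weighted average of the downstream density (see [3]). Automated vehicles can also react to the upstream density, an effect known as nudging (see [17]). Karafyllis, Theodosis and Papageorgiou [11] studied the conservation law $\rho_t+(\rho v)_x=0$ on a ring-road of length 1, with

$$v(t,x)=f\left(\int_0^\eta\omega(s)\rho(t,x+s)ds\right)g\left(\int_0^\zeta\tilde\omega(s)\rho(t,x-s)ds\right),\tag{1.1}$$

where $f>0$, $f'<0$, $g\ge1$ and $g'>0$. They observed that without nudging there are undamped waves when $\omega$ is constant and $\eta$ is rational. Their stabilization theorem [11, Theorem 3.2] concerns $\omega\equiv1/\eta$, $\zeta=1$ and $\tilde\omega(s)=1-s$. It gives exponential $L^2$ convergence to the uniform profile for $W^{2,\infty}$ initial densities that satisfy a smallness condition on their deviation from that profile. Thus every vehicle must know the density on the entire ring, nudging must be applied everywhere, and the road must be homogeneous. Global stabilization is proposed as a research direction in [11, Section 6].

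The closest later result known to us is due to Huang and Du [10]. They proved global exponential $L^2$ stability on a homogeneous ring-road without nudging, for $f(\rho)=1-\rho$, non-constant non-increasing kernels, and densities in $(0,1]$ bounded away from zero. Stabilization on open roads, through the boundary or a leading vehicle, was studied in [1, 9]. Periodic waves of mixed local and non-local systems were studied in [6]. For position-dependent speeds on the real line, there are well-posedness results and maximum principles [5, 13, 14] and results on stationary profiles [18].

The present paper allows the speed law to depend on position. This covers bottlenecks, speed limits, and nudging that is available only where infrastructure has been installed. For positive speed laws and monotone kernels (hypotheses (H1)–(H3) below) we show that:

(i) each mean density has a unique, generally non-uniform, equilibrium;

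(ii) a non-resonance condition is necessary for local exponential stability, and sufficient for exponential stability in all $L^p$ norms for all bounded initial densities bounded away from zero (Theorem 3.2);

(iii) nudging that raises the speed on any stretch strictly raises the equilibrium flow (Theorem 3.3).

Theorem 3.2 removes from [11, Theorem 3.2] the smallness condition, the smoothness of the initial density, the special kernels, the full-ring horizon, and the homogeneity of both road and feedback. It also reveals a damping mechanism that homogeneous roads lack: with constant kernels, the variation of the equilibrium speed along the road can produce exponential decay.

The proof applies Doeblin's minorization argument (see [4]) twice, first to the cumulative vehicle count and then to the flow. Cumulative counts are classical in traffic theory [16], and Keimer and Pflug [15] used them for two-sided non-local models in connection with the local limit. Evans and Moyano [8] used Doeblin's argument for linear kinetic equations with spatially localized jumps. The principle that random jump times can turn deterministic motions into an absolutely continuous law is known for piecewise deterministic Markov processes [2, 7]. Our existence proof adapts the fixed-point method along characteristics of [12, 13].

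Section 2 introduces the models and states the results on solutions and equilibria. Section 3 contains the stabilization results, and Section 4 applies them to specific feedback laws. The proofs occupy Section 5, open questions are listed in Section 6, and two auxiliary lemmas are proved in the Appendix.

**Notation.**

* $\mathbb R_+=[0,+\infty)$. For a function $\rho(t,x)$, the profile at time $t$ is $\rho[t]$. The subscripts $t,x,n$ denote partial derivatives.
* For a function $w$ of period 1, $\|w\|_p$ is its $L^p(0,1)$ norm and $\operatorname{osc}w=\operatorname{ess\,sup}w-\operatorname{ess\,inf}w$.
* The mean density $\bar\rho>0$ is arbitrary and fixed. For $0<r\le\bar\rho\le R$, $\mathcal X(r,R)$ is the set of measurable functions of period 1 with mean $\bar\rho$ and values in $[r,R]$.

## 2. Non-Local Models for Inhomogeneous Ring-Roads

We consider the system

$$\rho_t+(\rho v)_x=0,\qquad \rho(t,x+1)=\rho(t,x),\tag{2.1}$$

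$$v(t,x)=F(x,z(t,x)),\qquad z_j(t,x)=\int_0^{\eta_j}\omega_j(s)\rho(t,x+d_js)ds,\quad j=1,\dots,m.\tag{2.2}$$

Here $\eta_j\in(0,1]$, with $d_j=1$ for a look-ahead term and $d_j=-1$ for a nudging term. The flow is $q=\rho v$. We use the following hypotheses.

**(H1)** Each $\omega_j\in C^1([0,\eta_j])$ is non-negative and non-increasing, with $\omega_j(0)>0$.

**(H2)** $F:\mathbb R\times\mathbb R_+^m\to(0,+\infty)$ is Borel measurable, of period 1 in $x$, and $C^1$ in $z$. For every compact $Z\subset\mathbb R_+^m$, the functions $F$, $1/F$ and $\nabla_zF$ are bounded on $\mathbb R\times Z$, and the family $\{\nabla_zF(x,\cdot)\}_{x\in\mathbb R}$ is equicontinuous on $Z$.

**(H3)** For each $j$ there is an open set $I_j=I_j+1\subseteq\mathbb R$, with $I_j\cap(0,1)$ a finite union of intervals, such that

$$a_j(x,z):=-d_j\frac{\partial F}{\partial z_j}(x,z)$$

vanishes for $x\notin I_j$ and has a positive infimum on each compact subset of $I_j\times\mathbb R_+^m$.

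The set $I_j$ is the part of the road on which the $j$-th term acts. It may be empty or equal to $\mathbb R$. Model (1.1) with $f,g\in C^1$ corresponds to $m=2$ and $I_1=I_2=\mathbb R$.

Put $\Omega=\sum_j\omega_j(0)$. Every non-negative density with mean $\bar\rho$ has $z\in Z:=[0,\Omega\bar\rho]^m$. We fix positive constants such that

$$v_-\le F\le v_+,\qquad a_j\le a_+\qquad\text{on }\mathbb R\times Z.$$

**Definition 2.1:** *A non-negative function $\rho$ is a solution of (2.1), (2.2) with mean $\bar\rho$ if there is a locally Lipschitz function $N$, called its count, such that $\rho[t]=N_x(t,\cdot)$ for every $t$, and*

$$N(t,x+1)=N(t,x)+\bar\rho,\qquad N_t+vN_x=0\ \text{ a.e.}\tag{2.3}$$

These are the non-negative, locally bounded distributional solutions that are weak-* continuous in time. Classical solutions are included. The count is unique up to an additive constant.

**Theorem 2.2:** *Assume (H1)–(H3). For every $\rho_0\in\mathcal X(r,R)$ there is a unique solution on $\mathbb R_+$ with $\rho[0]=\rho_0$. For every $t\ge0$ it satisfies, almost everywhere,*

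$$\operatorname{ess\,inf}q[0]\le q[t]\le\operatorname{ess\,sup}q[0],\qquad \frac{v_-}{v_+}r\le\rho[t]\le\frac{v_+}{v_-}R.\tag{2.4}$$

**Theorem 2.3:** *Assume (H1)–(H3). There is exactly one time-independent solution $\rho^*$ with mean $\bar\rho$. Its flow $q^*=\rho^*v^*$ is a positive constant, and $\rho^*\in\mathcal X(r^*,R^*)$, where $r^*=\bar\rho v_-/v_+$ and $R^*=\bar\rho v_+/v_-$.*

A star will always mark a quantity associated with this equilibrium.

## 3. Controlling the Ring-Road by Localized Nudging

The following property is the only obstruction to exponential stability.

**Definition 3.1:** *The equilibrium $\rho^*$ is resonant if, for every $j$ with $I_j\neq\emptyset$, the kernel $\omega_j$ is constant on $[0,\eta_j]$ and*

$$\rho^*(x+d_j\eta_j)=\rho^*(x)\quad\text{for a.e. }x\in I_j.\tag{3.1}$$

*Otherwise it is non-resonant.*

**Theorem 3.2 (Global Stabilization and Its Obstruction):** *Assume (H1)–(H3).*

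**(a)** *If $\rho^*$ is non-resonant, then there is $\sigma>0$ with the following property. For all $0<r\le\bar\rho\le R$ there is $C>0$ such that every solution with $\rho_0\in\mathcal X(r,R)$ satisfies*

$$\|\rho[t]-\rho^*\|_p\le C\exp(-\sigma t)\|\rho_0-\rho^*\|_p\quad\text{for all }t\ge0,\ p\in[1,+\infty].\tag{3.2}$$

**(b)** *If $\rho^*$ is resonant, then for all $b\in(0,1/2]$ and $T>0$ there is an initial density with mean $\bar\rho$ and $|\rho_0-\rho^*|\le b\rho^*$ whose solution satisfies*

$$\|\rho[t]-\rho^*\|_1\ge b\bar\rho/\pi\quad\text{for all }t\in[0,T].\tag{3.3}$$

*Consequently, no estimate of the form (3.2) holds for any $p$, even for initial densities arbitrarily close to $\rho^*$ in the sup norm.*

**Remarks: (i)** We call property (a) *global exponential stability*. The rate $\sigma$ depends on the model and on $\bar\rho$, but not on $r$, $R$ or $p$.

**(ii)** One non-constant kernel, active on one interval, makes the equilibrium non-resonant for every $\bar\rho$. Such a design requires no knowledge of the equilibrium or of the location of bottlenecks.

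**(iii)** Condition (3.1) means that the equilibrium travel time between $x$ and $x+d_j\eta_j$ is locally constant on $I_j$. A wave whose period nearly divides these finitely many travel times is almost invisible to all non-local terms. Part (b) rules out uniform convergence. It does not assert that an individual solution fails to converge.

For (1.1), the increase of the flow by nudging can be read from the fundamental diagram (see [11]). On an inhomogeneous road no such formula is available, but the conclusion persists.

**Theorem 3.3 (Increase of the Flow):** *Let $\tilde F\le F$ be two speed laws with the same non-local terms, both satisfying (H1)–(H3). Their equilibrium flows for the mean $\bar\rho$ satisfy $\tilde q^*\le q^*$. The inequality is strict if $\tilde F(x,\cdot)<F(x,\cdot)$ on $(0,+\infty)^m$ for all $x$ in a set of positive measure.*

For the nudging kernel of [11, Theorem 3.2] there is also a global estimate with explicit constants.

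**Proposition 3.4:** *Consider (1.1) under (H1)–(H3), with $\zeta=1$ and $\tilde\omega(s)=1-s$. Let $\rho$ be a $C^1$ solution with $\rho[t]\in\mathcal X(r,R)$ for all $t\ge0$, and let $\kappa=r\inf_{t,x}f(z_1)g'(z_2)>0$. Then*

$$\|\rho[t]-\bar\rho\|_\infty\le\exp(-\kappa t)\|\rho_0-\bar\rho\|_\infty\quad\text{for all }t\ge0.\tag{3.4}$$

Under the regularity assumptions of [11, Theorem 3.2], the solution is $C^1$ and stays between $r=\min\rho_0$ and $R=\max\rho_0$, by [11, Theorem 2.4]. So (3.4) holds there without the smallness condition. In the notation of [11] we have $\kappa\ge\rho_{\min}f_{\min}G_{\min}\ge\bar c/2$, where $\bar c/2$ is the rate obtained there for the $L^2$ norm.

## 4. Illustrative Examples

In this section $f,g\in C^1(\mathbb R_+)$ satisfy $f>0$, $f'<0$, $g\ge1$ and $g'>0$, and all kernels satisfy (H1). The term $z_1$ looks ahead with horizon $\eta$, and $z_2$ looks behind with horizon $\zeta$. The set $I$ is a proper arc, that is, the periodic extension of an open interval of length in $(0,1)$.

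**Example 4.1 (Homogeneous road).** For (1.1) the equilibrium is uniform, so (3.1) holds. It is therefore globally exponentially stable if and only if at least one of $\omega,\tilde\omega$ is non-constant. This covers the simulation in [11, Section 4] with $\zeta=0.154$ and a discontinuous initial density. The same criterion holds for the sums of products $\sum_jf_jg_j$ proposed in [11, (6.1)], when each pair $f_j,g_j$ has the properties of $f,g$.

**Example 4.2 (Uniform flow from a short stretch).** Let both kernels have integral 1, and let the nudging kernel be non-constant. For $\gamma\in(0,1)$ take

$$v=f(z_1)\big(1+\gamma\tanh(z_2-z_1)\big)\ \text{ on }I,\qquad v=f(z_1)\ \text{ outside }I.$$

Then (H3) holds with $I_1=\mathbb R$ and $I_2=I$. Every uniform profile is an equilibrium, and each is globally exponentially stable among densities with the same mean. The gain $\gamma$, the horizon $\zeta$ and the length of $I$ may all be arbitrarily small. The feedback does not use $\bar\rho$.

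**Example 4.3 (Less nudging can be better).** Let both kernels be constant and let $\eta<1$. By Example 4.1, the law $v=f(z_1)g(z_2)$ on the whole ring does not give exponential stability. Now use this law on $I$ only, with $v=f(z_1)$ elsewhere.

If the equilibrium were resonant, $\rho^*$ would have period $\eta$. Then $z_1^*$ would be constant and $v^*=q^*/\rho^*$ would have period $\eta$. But $v^*>f(z_1^*)$ exactly on $I$, and a proper arc is not invariant, even up to null sets, under rotation by $\eta\in(0,1)$. Hence the equilibrium is globally exponentially stable. By Theorem 3.3 it also carries a strictly larger flow than the road without nudging.

**Example 4.4 (A speed limit alone).** Let $v=\beta(x)f(z_1)$ with a constant kernel, where $\beta$ is Borel, has period 1, and lies between two positive constants. Resonance forces $z_1^*$ to be constant, so that $\beta=q^*/(\rho^*f(z_1^*))$ has period $\eta$. Conversely, if $\beta$ has period $\eta$, the equilibrium is a multiple of $1/\beta$ and is resonant. Thus global exponential stability holds if and only if $\beta(\cdot+\eta)\ne\beta$ on a set of positive measure.

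## 5. Proofs of Main Results

Define the non-negative measure $d\mu_j=-\omega_j'(s)ds+\omega_j(\eta_j)\delta_{\eta_j}$ on $[0,\eta_j]$, which has mass $\omega_j(0)$, and the operator

$$(L_jw)(x)=\int\big(w(x+d_js)-w(x)\big)d\mu_j(s).$$

Since $\mu_j([s,\eta_j])=\omega_j(s)$, Fubini's theorem gives

$$z_j=d_jL_jN.\tag{5.1}$$

For two counts $N,\tilde N$ with mean $\bar\rho$, it follows that

$$F(x,\tilde z)-F(x,z)=-\sum_j\bar a_jL_j(\tilde N-N),\qquad\bar a_j=\int_0^1a_j\big(x,z+\theta(\tilde z-z)\big)d\theta.\tag{5.2}$$

A *reference solution* is a solution that satisfies $0<r\le\rho\le R$, for some $r,R$, on the time interval considered. It defines the position $X(t,n)$ of vehicle $n$ by $N(t,X(t,n))=n$. The map $(t,n)\mapsto(t,X(t,n))$ is bi-Lipschitz, and $X_t=v(t,X)$ a.e. By continuity, the difference quotients of $X(\cdot,n)$ lie in $[v_-,v_+]$ for every $n$. We write $\hat w(t,n)=w(t,X(t,n))$.

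Let $k_j(t,x)\in[0,k_+]$ be Borel coefficients of period 1 in $x$. Coefficients defined only a.e. are always represented so that the bounds in use hold everywhere. On bounded Borel functions $y(n)$ of period $\bar\rho$, define

$$(A(t)y)(n)=\sum_jk_j(t,X(t,n))\int\big(y(Y_j(t,n,s))-y(n)\big)d\mu_j(s),$$

where $Y_j(t,n,s)=N(t,X(t,n)+d_js)$. Then $A(t)\hat w$ is the function $\sum_jk_jL_jw$ written in the variable $n$.

With $\Lambda=k_+\Omega$, the operator $B(t)=A(t)+\Lambda$ is positive and $B(t)1=\Lambda$. It respects equality a.e., because each map $Y_j(t,\cdot,s)$ is bi-Lipschitz. Picard iteration solves the equation $y_t=A(t)y$, $y[t_0]=y_0$, uniquely and for every $n$, in the form

$$y[t]=e^{-\Lambda(t-t_0)}y_0+\int_{t_0}^te^{-\Lambda(t-u)}B(u)y[u]\,du.\tag{5.3}$$

We denote the solution by $U(t,t_0)y_0$. The operators $U$ are linear and positive, fix constants, and satisfy $U(t,t_1)U(t_1,t_0)=U(t,t_0)$.

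**Lemma 5.1:** *Let $y(t,n)$ be bounded, Borel, of period $\bar\rho$ in $n$, and Lipschitz in $t$. Suppose that $y[t_0]\ge0$ and $y_t\ge Ay+h$ a.e., where $h\ge0$ is bounded and measurable. Then for each $t\ge t_0$ and a.e. $n$,*

$$y(t,n)\ge e^{-\Lambda(t-t_0)}\left(y(t_0,n)+\int_{t_0}^th(u,n)du\right).\tag{5.4}$$

*Moreover, if a function $y$ of this regularity and of any sign satisfies $y_t=Ay$ a.e., then $y[t]=U(t,t_0)y[t_0]$ a.e., and $y[t]$ stays within the essential bounds of $y[t_0]$.*

**Proof:** For a.e. $n$ we have

$$e^{\Lambda(t-t_0)}y[t]\ge y[t_0]+\int_{t_0}^te^{\Lambda(u-t_0)}\big(B(u)y[u]+h[u]\big)du.$$

Hence $\varphi(t)=e^{\Lambda(t-t_0)}\operatorname{ess\,sup}\max(-y[t],0)$ satisfies $\varphi(t)\le\Lambda\int_{t_0}^t\varphi$, so $\varphi=0$. Therefore $By\ge0$ a.e., and (5.4) follows. For the last statement, apply (5.4) to $\pm(y-Uy[t_0])$ and to the differences between $y$ and the essential bounds of $y[t_0]$. $\triangleleft$

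Both the difference of two counts and the flow satisfy equations of this type.

**Lemma 5.2:** *Let $\rho$ be a reference solution.*

*(i) If $\tilde\rho$ is any solution with mean $\bar\rho$ and $W=\tilde N-N$, then $\hat W_t=A\hat W$ a.e., with $k_j=\tilde\rho\,\bar a_j$.*

*(ii) There is a function $y$, Lipschitz in $t$, such that $y[t]=\hat q[t]$ a.e. for every $t$, and $y_t=Ay$ a.e., with $k_j=\rho\,a_j(x,z)$.*

**Proof:** (i) By (2.3) and (5.2),

$$W_t+vW_x=\tilde\rho(v-\tilde v)=\sum_j\tilde\rho\,\bar a_jL_jW\quad\text{a.e.}\tag{5.5}$$

The claim follows from the chain rule, which holds a.e. under bi-Lipschitz changes of variables.

(ii) By (5.1), $v$ is Lipschitz in $t$ uniformly in $x$, and $v_t=\sum_ja_jL_jq$ a.e. Since $-N_t\in[rv_-,Rv_+]$, the map $(t,x)\mapsto(N(t,x),x)$ is locally bi-Lipschitz. Its inverse $(\tau(n,x),x)$ satisfies $\tau_n=-1/q$ and $\tau_x=1/v(\tau,x)$ a.e. The last expression is Lipschitz in $n$, uniformly in $x$. Equality of the mixed distributional derivatives of $\tau$ gives, in the variables $(n,x)$,

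$$\partial_x(1/q)=-\frac{v_t}{v^2q}.$$

Thus $q$ has a representative that is uniformly Lipschitz along the lines $n=\text{const}$, with $\partial_xq=qv_t/v^2$. Since $X_t=v$, this representative, written as $y(t,n)$, satisfies $y_t=\widehat{\rho v_t}=Ay$ a.e.

Finally, $t\mapsto y(t,N(t,\cdot))/v[t]$ is continuous in $L^1(0,1)$. To see this, approximate $y[t]$ in $L^1$ by continuous functions and use $N_x\ge r$. This map equals $\rho[t]$ for a.e. $t$, and hence for every $t$ by weak-* continuity of $\rho$. $\triangleleft$

The next lemma is proved in the Appendix.

**Lemma 5.3:** *For every $R$ there is $T>0$ such that each $\rho_0\in\mathcal X(r,R)$, for any $r>0$, is the initial value of a reference solution on $[0,T]$.*

**Proof of Theorem 2.2:** By Lemmas 5.1 and 5.2(ii), the solution of Lemma 5.3 satisfies the flow bounds in (2.4). The density bounds follow from $\rho=q/v$. The flow bounds persist when the construction is restarted, so the solution extends to $\mathbb R_+$ in steps of fixed length.

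For another solution with the same initial density, choose the counts to agree at $t=0$. Lemmas 5.1 and 5.2(i) then give $\tilde N=N$. $\triangleleft$

**Proof of Theorems 2.3 and 3.3:** Consider the functions $N(x)$ with $N(0)=0$, $N(x+1)=N(x)+\bar\rho$ and difference quotients in $[r^*,R^*]$. They form a convex set that is compact in the uniform topology. With $z$ given by (5.1), the map

$$N\mapsto\bar\rho\,\frac{\int_0^xds/F(s,z(s))}{\int_0^1ds/F(s,z(s))}$$

sends this set continuously into itself. Schauder's theorem gives a fixed point, whose derivative $\rho^*$ is an equilibrium. Every equilibrium has a constant flow, so it lies in $\mathcal X(r^*,R^*)$ and has a count of the form $N^*(0,x)-q^*t$.

Let $\rho^*$ and $\tilde\rho^*$ be any equilibria of $F$ and $\tilde F\le F$, respectively, and take $\rho^*$ as reference. Write

$$W=\tilde N^*-N^*=W_0(x)+(q^*-\tilde q^*)t,$$

normalized so that $\min W_0=0$. The computation (5.5) now gives

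$$\hat W_t=A\hat W+\hat h,\qquad h=\tilde\rho^*\,\big(F(x,\tilde z^*)-\tilde F(x,\tilde z^*)\big)\ge0.$$

Each vehicle completes one lap in time $T^*=\bar\rho/q^*$. By (5.4) and continuity, for all $x$,

$$W_0(x)+(q^*-\tilde q^*)T^*\ge e^{-\Lambda T^*}\int_0^1\frac{h(s)}{v^*(s)}ds.$$

Evaluating at a zero of $W_0$ proves Theorem 3.3.

If $\tilde F=F$, symmetry gives $\tilde q^*=q^*$. Then (5.4) yields $W_0(X(t,n))\ge e^{-\Lambda t}W_0(X(0,n))$ for all $t,n$. Every vehicle eventually reaches a zero of $W_0$, so $W_0\equiv0$. This proves uniqueness. $\triangleleft$

We now turn to the minorization. It is essential that the reference solution need only be close to equilibrium at the level of counts, and not of densities. Put $\Pi y=\bar\rho^{-1}\int_0^{\bar\rho}y(n)dn$.

**Lemma 5.4:** *Suppose that $\rho^*$ is non-resonant. There are an index $i$, a compact interval $K\subset I_i$ and constants $\varepsilon_0,T_0>0$ with the following property. Suppose that on $[t_0,t_0+T_0]$ a reference solution and the coefficients satisfy*

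$$\rho\le R,\qquad\operatorname{osc}(N[t]-N^*[t])\le\varepsilon_0,\qquad0\le k_j\le k_+,\qquad k_i\ge k_->0\ \text{ for }x\in K.$$

*Then there is $\delta\in(0,1)$, depending only on $R$, $k_-$, $k_+$, the model and $\bar\rho$, such that*

$$U(t_0+T_0,t_0)y\ge\delta\,\Pi y\quad\text{for all }y\ge0.\tag{5.6}$$

*In particular, $\operatorname{osc}U(t_0+T_0,t_0)y\le(1-\delta)\operatorname{osc}y$ for all $y$.*

**Proof:** Let $i$ be an index for which the requirement of Definition 3.1 fails. The function

$$D(x,s)=N^*(t,x+d_is)-N^*(t,x)$$

is independent of $t$, continuous, periodic in $x$, and strictly monotone in $s$. We choose $K=[x_0,x_1]\subset I_i$ with $0<x_1-x_0\le1$, and an interval $J$, as follows.

*Case 1: $\omega_i$ is not constant.* Choose $s_1<s_2$ with $-\omega_i'\ge c_1>0$ on $[s_1,s_2]$, and any $x_0\in I_i$. The interval between $D(x_0,s_1)$ and $D(x_0,s_2)$ has length $\ell>0$. Let $J$ be its middle third. Take $K$ so short that $|D(x,s)-D(x_0,s)|\le\ell/6$ for $x\in K$ and $s\in\{s_1,s_2\}$.

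*Case 2: $\omega_i$ is constant.* The derivative $D_x(x,\eta_i)=\rho^*(x+d_i\eta_i)-\rho^*(x)$ does not vanish a.e. on $I_i$. So we can choose $K$ such that the interval between $D(x_0,\eta_i)$ and $D(x_1,\eta_i)$ has length $\ell>0$. Let $J$ be its middle third.

In both cases put $\varepsilon_0=\ell/6$, $T_1=2/v_-$ and $T_0=lT_1$, where $l\ge2$ is an integer with $l|J|>\bar\rho$. The assumption on the counts gives

$$|Y_i(t,n,s)-n-D(X(t,n),s)|\le\ell/6.\tag{5.7}$$

Fix $n$ and $y\ge0$. During $[t_0,t_0+T_1]$, vehicle $n$ covers a distance of at least 2. It therefore traverses an integer translate of $K$ during some time interval $[t',t'']$, and $t''-t'\ge|K|/v_+$. Equation (5.3) gives $U(u,t_0)y\ge e^{-\Lambda(u-t_0)}y$. Substituting this back into (5.3), we obtain

$$(U(t_0+T_1,t_0)y)(n)\ge k_-e^{-\Lambda T_1}\int_{t'}^{t''}\!\!\int y(Y_i(u,n,s))\,d\mu_i(s)\,du.\tag{5.8}$$

We use the following consequence of the change of variables formula. If $\varphi$ is $M$-Lipschitz on an interval and $n+J$ lies between its values at the endpoints, then

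$$\int y\circ\varphi\ge M^{-1}\int_Jy(n+\theta)d\theta.$$

In Case 1, (5.7) allows us to apply this to $s\mapsto Y_i(u,n,s)$ on $[s_1,s_2]$, with $M=R$, for each $u\in[t',t'']$. In Case 2, we have $\mu_i=\omega_i(0)\delta_{\eta_i}$, and (5.7) allows us to apply it to $u\mapsto Y_i(u,n,\eta_i)$ on $[t',t'']$, with $M=2Rv_+$. In either case (5.8) gives

$$(U(t_0+T_1,t_0)y)(n)\ge c_2\int_Jy(n+\theta)d\theta,$$

where $c_2>0$ depends only on the quantities listed in the statement.

Iterating $l$ times produces the $l$-fold convolution of the indicator function of $J$. This convolution is continuous, and positive on an open interval of length $l|J|>\bar\rho$. It therefore has a positive minimum on a closed interval of length $\bar\rho$, and (5.6) follows by periodicity of $y$.

Finally, $U-\delta\Pi$ is positive and maps 1 to $1-\delta$, while $\Pi y$ is constant. This gives the estimate for the oscillation. $\triangleleft$

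The $L^p$ estimates need a weight, which is constructed in the Appendix.

**Lemma 5.5:** *There is a Lipschitz function $\psi$ of period 1, with $0<\psi_-\le\psi\le\psi_+$, such that every bounded measurable $w$ of period 1 satisfies*

$$\int_0^1\Big(q^*\psi'w+\psi\sum_j(\rho^*)^2a_j(x,z^*)L_jw\Big)dx=0.\tag{5.9}$$

**Proof of Theorem 3.2(a):** Let $\rho_0\in\mathcal X(r,R)$ and $P=N-N^*$. Let $[r_1,R_1]$ be the density range in (2.4). With $i,K,\varepsilon_0,T_0$ from Lemma 5.4, put $a_-=\inf_{K\times Z}a_i>0$.

We first compare the density with the flow and the count. By (5.2), $\|v-v^*\|_\infty\le a_+\Omega\operatorname{osc}P$. Also $\operatorname{osc}P\le\|\rho-\rho^*\|_1$. For any constant $c$,

$$\rho-\rho^*=\frac{q-c}{v}+\frac{c-q^*}{v}+q^*\Big(\frac1v-\frac1{v^*}\Big).$$

The left side has mean zero. Integrating therefore bounds $|c-q^*|$ by a multiple of $\|q-c\|_1+\operatorname{osc}P$. Using also $q-q^*=v(\rho-\rho^*)+\rho^*(v-v^*)$, we obtain at every time

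$$\|\rho-\rho^*\|_p\le C_0\big(\inf_c\|q-c\|_p+\operatorname{osc}P\big),\qquad\|q-q^*\|_p+\operatorname{osc}P\le C_0\|\rho-\rho^*\|_p,\tag{5.10}$$

where $C_0$ is independent of $p$ and of the solution.

*Step 1: convergence of the count.* Take the equilibrium as reference, so that the condition on the counts in Lemma 5.4 holds trivially. By Lemma 5.2(i), $\hat P$ solves the linear equation with $k_j=\rho\bar a_j$. We may take $k_-=r_1a_-$ and $k_+=R_1a_+$. By Lemmas 5.1 and 5.4, $\operatorname{osc}P[t]$ is non-increasing and contracts by a fixed factor over every time interval of length $T_0$. Since $\operatorname{osc}P[0]\le2\bar\rho$, it tends to zero uniformly on $\mathcal X(r,R)$.

*Step 2: convergence of the flow.* There is $t_1=t_1(r,R)$ such that $\operatorname{osc}P[t]\le\varepsilon_0$ for $t\ge t_1$. From then on, the solution itself is an admissible reference in Lemma 5.4. By Lemma 5.2(ii), $\operatorname{osc}q[t]$ contracts by a fixed factor over every later interval of length $T_0$. Together with (2.4) and (5.10), this shows that

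$$\|\rho[t]-\rho^*\|_\infty\to0\quad\text{uniformly for }\rho_0\in\mathcal X(r,R).\tag{5.11}$$

*Step 3: a nearly conserved integral.* Keep the solution as reference, with $k_j=\rho a_j(x,z)$. Define

$$E(t;y)=\int_0^{\bar\rho}\psi(X(t,n))y(n)dn.$$

Let $y[t]=U(t,t_0)y_0$ with $y_0\ge0$, and put $w(t,x)=y(t,N(t,x))$. The function $t\mapsto E(t;y[t])$ is Lipschitz, and for a.e. $t$,

$$\frac{d}{dt}E(t;y[t])=\int_0^1\Big(q\psi'w+\psi\sum_j\rho^2a_j(x,z)L_jw\Big)dx.$$

We subtract (5.9), and use $\|L_jw\|_1\le2\omega_j(0)\|w\|_1$ and $E(t;y[t])\ge r_1\psi_-\|w\|_1$. The derivative is then at most $E(t;y[t])$ times

$$\frac{1}{r_1\psi_-}\Big(\|\psi'\|_\infty\|q-q^*\|_\infty+2\psi_+\sum_j\omega_j(0)\big\|\rho^2a_j(\cdot,z)-(\rho^*)^2a_j(\cdot,z^*)\big\|_\infty\Big).$$

By (H2), (2.4), (5.10) and (5.11), this expression is bounded, uniformly on $\mathcal X(r,R)$, by a finite non-increasing function $\Theta(t)$ that tends to zero. Hence

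$$E(t;U(t,t_0)y_0)\le e^{\Theta(t_0)(t-t_0)}E(t_0;y_0).\tag{5.12}$$

*Step 4: contraction in $L^p$.* Let $\delta$ be given by Lemma 5.4 for the density bound $2R^*$, with $k_-=r^*a_-/2$ and $k_+=2R^*a_+$. Put

$$\gamma=\frac{\delta\psi_-}{2\psi_+},\qquad\sigma=-\frac{\ln(1-\gamma)}{T_0}.$$

These numbers do not depend on $r$, $R$ or $p$. By (5.11), there is $t_2=t_2(r,R)\ge t_1$ such that $r^*/2\le\rho[t]\le2R^*$ for $t\ge t_2$, and $e^{\Theta(t_2)T_0}\le1+\gamma$.

Let $p<\infty$, $t\ge t_2$ and $V=U(t+T_0,t)-\delta\Pi$. Since $V$ is positive and $V1=1-\delta\le1-\gamma$, Jensen's inequality gives $|Vy|^p\le(1-\gamma)^{p-1}V|y|^p$. Moreover,

$$E(t+T_0;\delta\Pi|y|^p)\ge\delta\psi_-\bar\rho\,\Pi|y|^p\ge2\gamma E(t;|y|^p).$$

Combining these inequalities with (5.12), we get

$$E(t+T_0;|Vy|^p)\le(1-\gamma)^pE(t;|y|^p).\tag{5.13}$$

Define $\Phi(t)=\inf_cE(t;|\hat q[t]-c|^p)^{1/p}$. For every $c$, the function $\hat q[t+T_0]$ differs from $V(\hat q[t]-c)$ by a constant. So (5.13) gives $\Phi(t+T_0)\le(1-\gamma)\Phi(t)$ for $t\ge t_2$. Jensen's inequality for $U$ and (5.12) also give $\Phi(t)\le e^{\Theta(0)(t-t_0)}\Phi(t_0)$ for all $t\ge t_0\ge0$. Thus $\Phi(t)\le C_1e^{-\sigma t}\Phi(0)$, where $C_1=C_1(r,R)$.

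Since $E(t;|\hat q[t]-c|^p)=\int_0^1\psi\rho|q-c|^pdx$, it follows that

$$\inf_c\|q[t]-c\|_p\le C_1\frac{R_1\psi_+}{r_1\psi_-}e^{-\sigma t}\|q[0]-q^*\|_p.$$

For $t\ge t_2$, the argument of Step 1 applies with the present $\delta$. Therefore

$$\operatorname{osc}P[t]\le e^{\sigma(t_2+T_0)}e^{-\sigma t}\operatorname{osc}P[0].$$

The last two estimates and (5.10) give (3.2), with $C$ independent of $p$. Letting $p\to\infty$ covers the sup norm. $\triangleleft$

**Proof of Theorem 3.2(b):** By resonance, $D_j(x)=N^*(0,x+d_j\eta_j)-N^*(0,x)$ is locally constant on $I_j$. Hence the set $\mathcal D=\bigcup_jD_j(I_j)$ is finite.

Put $k_+=2R^*a_+v_+/v_-$, $\Lambda=k_+\Omega$ and $\varepsilon=1/(2\Lambda T)$. By Dirichlet's simultaneous approximation theorem, there is an integer $l\ge1$ such that $\nu=2\pi l/\bar\rho$ satisfies $\operatorname{dist}(\nu D,2\pi\mathbb Z)\le\varepsilon$ for all $D\in\mathcal D$. Define

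$$y_0(n)=\frac b\nu\sin(\nu n),\qquad N[0]=N^*[0]+y_0(N^*[0]).$$

The density $\rho_0=\rho^*\big(1+b\cos(\nu N^*[0])\big)$ has period 1 and mean $\bar\rho$, and $|\rho_0-\rho^*|\le b\rho^*$.

Take the equilibrium as reference and put $P=N-N^*$. By Lemma 5.2(i), $\hat P_t=A\hat P$ with $\hat P[0]=y_0$. By (2.4) and (H3), $k_j\le k_+$ and $k_j=0$ outside $I_j$. Consequently

$$|(A(t)y_0)(n)|=\Big|\sum_jk_j\,\omega_j(0)\big(y_0(n+D_j(X(t,n)))-y_0(n)\big)\Big|\le\frac{\Lambda\varepsilon b}{\nu}.$$

Apply Lemma 5.1 to $\Lambda\varepsilon bt/\nu\pm(\hat P-y_0)$. By continuity, $|\hat P(t,n)-y_0(n)|\le b/(2\nu)$ for all $n$ and all $t\in[0,T]$.

The function $y_0$ has $2l$ alternating extrema $\pm b/\nu$ per period. The total variation of $\hat P[t]$ over a period is therefore at least $2lb/\nu=b\bar\rho/\pi$. This variation equals that of $P[t]$, which is $\|\rho[t]-\rho^*\|_1$. This proves (3.3). Since $T$ is arbitrary, $\|\cdot\|_1\le\|\cdot\|_p$ and $\|\rho_0-\rho^*\|_p\le bR^*$, estimate (3.2) cannot hold. $\triangleleft$

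**Proof of Proposition 3.4:** Here $F$ does not depend on $x$, so (5.1) gives

$$\rho_t+v\rho_x=-\rho v_x=\rho a_1L_1\rho+\rho a_2L_2\rho.$$

The measure $\mu_2$ is Lebesgue measure on $[0,1]$. Hence $W=e^{\kappa t}(\rho-\bar\rho)$ satisfies $L_2W=-W$, and

$$W_t+vW_x=\rho a_1L_1W+(\rho a_2-\kappa)L_2W.$$

Both coefficients are non-negative, since $a_2=f(z_1)g'(z_2)$. By Lemma 5.1, applied on bounded time intervals, $\|W[t]\|_\infty$ is non-increasing. $\triangleleft$

## 6. Concluding Remarks

Under (H1)–(H3), local and global exponential stability of a ring-road equilibrium are equivalent, and both are equivalent to non-resonance. The feedback needed to achieve them can be confined to an arbitrarily small part of the road.

The results require a positive speed law and an initial density bounded away from zero. Vacuum is not covered, nor are speed laws that vanish at a jam density, such as the one in [10]. Apart from Proposition 3.4, we have not sought practical values for the rate, and its optimal dependence on the length of the controlled stretch is left open. Another question is whether an analogous theorem holds when a fraction of the vehicles, rather than a part of the road, applies the nudging.

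## Appendix

**Proof of Lemma 5.3:** Put $N_0(x)=\int_0^x\rho_0$ and

$$M_0=\frac{2a_+\Omega}{v_-^2},\qquad M=2Rv_+M_0,\qquad T=\frac{\ln2}{Mv_+}.$$

Let $\mathcal S$ be the set of continuous functions $N$ on $[0,T]\times\mathbb R$ that are non-decreasing in $x$, are $2Rv_+$-Lipschitz in $t$, and satisfy $N[0]=N_0$ and $N(t,x+1)=N(t,x)+\bar\rho$. This set is complete in the sup metric.

For $N\in\mathcal S$, formula (5.1) defines $z\in Z$. The function $\phi=1/F(x,z)$ takes values in $[1/v_+,1/v_-]$ and is $M$-Lipschitz in $t$. Extend it to be constant in $t$ for $t\le0$ and for $t\ge T$.

We use $x$ as the independent variable. Through each point $(t,x)$ passes exactly one Carathéodory solution of $d\tau/dx=\phi(\tau,x)$. It meets the line $\tau=0$ at a point $\xi(t,x)$, which lies in $[x-v_+T,x]$ when $t\in[0,T]$. By Gronwall's inequality, $(t,x)\mapsto(\xi(t,x),x)$ is locally bi-Lipschitz. Over a distance of at most $v_+T$, the time gap between two solutions changes by a factor between $1/2$ and $2$. Since $\xi$ is constant along solutions, we obtain a.e. for $t\in[0,T]$

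$$v_-/2\le-\xi_t\le2v_+,\qquad\xi_x=-\phi\,\xi_t.$$

Also $\xi(0,x)=x$ and $\xi(t,x+1)=\xi(t,x)+1$. Therefore $\mathcal TN:=N_0\circ\xi$ belongs to $\mathcal S$. Its $x$-derivative lies between two positive constants, and $(\mathcal TN)_t+F(x,z)(\mathcal TN)_x=0$ a.e.

Let $N_1,N_2\in\mathcal S$ be at distance $\Delta$. By (5.2), $|\phi_1-\phi_2|\le M_0\Delta$. By Gronwall's inequality, the corresponding solutions through $(t,x)$ differ by at most $2M_0v_+T\Delta$ on $[x-v_+T,x]$. Thus $|\xi_1-\xi_2|\le2M_0v_+^2T\Delta$, and

$$|\mathcal TN_1-\mathcal TN_2|\le2RM_0v_+^2T\Delta=(\ln2)\Delta.$$

So $\mathcal T$ is a contraction, and its fixed point is the count of a reference solution. $\triangleleft$

**Proof of Lemma 5.5:** Put $b_j=(\rho^*)^2a_j(x,z^*)/q^*$. Let $L_j^\dagger$ be the adjoint of $L_j$, obtained by replacing $d_j$ with $-d_j$. Identity (5.9) is equivalent to

$$\psi'+\sum_jL_j^\dagger(b_j\psi)=0.$$

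Choose $\lambda>\sum_j\omega_j(0)\|b_j\|_\infty$. On integrable functions of period 1, define

$$Sw=w+\lambda^{-1}\sum_jL_j^\dagger(b_jw),\qquad(Hw)(x)=\int_0^1\frac{\lambda e^{-\lambda s}}{1-e^{-\lambda}}w(x+s)ds.$$

Both operators are positive and preserve the integral. On $[0,1]$, the kernel of $H$ has a minimum $\psi_-\in(0,1)$ and a maximum $\psi_+$. Subtracting $\psi_-$ from the kernel shows that $\|Hw\|_1\le(1-\psi_-)\|w\|_1$ whenever $w$ has mean zero. Hence $HS$ is a contraction in $L^1$ on the set of probability densities.

Its fixed point $\psi=HS\psi$ takes values in $[\psi_-,\psi_+]$. Since $(Hw)'=\lambda(Hw-w)$, we have

$$\psi'=\lambda(\psi-S\psi)=-\sum_jL_j^\dagger(b_j\psi).$$

The right side is bounded, so $\psi$ is Lipschitz. $\triangleleft$
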